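\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[top=2.4cm,bottom=3.2cm,left=1.8cm,right=1.8cm]{geometry}
\usepackage{mathptmx,amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\Rset{\mathbb{R}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}

\title{\LARGE \bf Identifiability and observability of epidemic models with quarantine\\ from finitely many reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many exact observations, taken at arbitrary dates, identify a deterministic epidemic model with constant parameters. For the SIR model with quarantine (SIQR model), any three reports of the cumulated number of isolations and of the size of the quarantine determine the four rates, the initial number of infected and the starting date. Two reports do not. We assume here a known population size, nobody initially immune or isolated, and a transmission rate larger than the isolation rate. We then suppose that only the flow into quarantine is sampled, with mass-action incidence, at most $n$ susceptibility groups and an unknown initial state. A fixed number of samples determines the whole flow, whatever their dates, if and only if the model has at most one latent stage. Without latent stage, the least such number is $2n+2$.
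\end{abstract}

\section{Introduction}

Epidemic models are fitted to finitely many numbers, published at dates that the modeller does not choose. Their identifiability, on the other hand, is usually established for an output known on a whole interval of time, together with its derivatives \cite{Evans,survey,Kubik}. Hamelin, Iggidr, Rapaport, Sallet and Souza \cite{Hamelin} proved in this way that the SIQR model is identifiable and observable from the flow into quarantine and the size of the quarantine. Such a result does not prevent two different epidemics from reproducing all the published figures exactly.

For sampled outputs, the general results are generic. Aeyels \cite{Aeyels} showed that $2r+1$ samples observe a generic system of dimension $r$. Sontag \cite{Sontag} showed that, for an analytic family with $r$ unknowns, almost every choice of $2r+1$ experiments gives all the available information. These theorems do not tell whether a given calendar is a good one. For the SIR model with known initial state, Petrica and Popescu \cite{Petrica} obtain local identifiability of the two rates from two sufficiently early measurements.

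We look here for statements that are global in the parameters and hold for every choice of dates. We first prove that three reports identify the two models of \cite{Hamelin}, even when the starting date is unknown and the recovery rate differs in and out of quarantine (Theorem~\ref{th1}). Six numbers then determine six unknowns, where the general theory asks for thirteen reports at generic dates. We next consider the flow into quarantine alone, in mass-action models with susceptibility groups and a chain of latent stages, and decide for which of them such a statement exists (Theorem~\ref{th2}). Without latency, as many samples as identifiable quantities are enough. With one latent stage a finite number is still enough. With two or more, the restriction to generic dates cannot be removed, however many samples are taken.

Several of our tools are classical. The use of a cumulated count as a clock goes back to Kermack and McKendrick \cite{KM}; see \cite{Novozhilov} for heterogeneous populations. The index of Section~\ref{sec:zero}, and the idea of maximizing one measurement while fixing the others, are borrowed from the linear theory of moments \cite{KS}. We also use Bernstein bases of exponential polynomials \cite{AKR} and Khovanskii's method \cite{Khov}.

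\section{The models}

The first model is the SIQR model \cite{Hethcote,Hamelin}
\begin{equation}
\label{model1}
\left\{\begin{array}{lll}
\dot S & = & -\beta S\frac{I}{N-\theta Q}\\[1mm]
\dot I & = & \beta S\frac{I}{N-\theta Q}-(\rho+\alpha)I\\[1mm]
\dot Q & = & \alpha I-\eta Q\\[1mm]
\dot R & = & \rho I+\eta Q
\end{array}\right.
\end{equation}
with $S+I+Q+R=N$. The positive constants $\beta$, $\alpha$, $\rho$, $\eta$ are the rates of transmission, isolation, recovery and release from quarantine, and we write $\gamma=\rho+\alpha$. The numbers $N$ and $\theta\in[0,1]$ are known. The two models of \cite{Hamelin} correspond to $\eta=\rho$, with $\theta=1$ (quarantine-adjusted incidence) or $\theta=0$ (mass action).

\begin{assum}
\label{assum1}
In model \eqref{model1} one has $\beta>\alpha$, and the epidemic starts at an unknown date $\tau$ with $S(\tau)>0$, $I(\tau)>0$, $Q(\tau)=0$ and $R(\tau)\geq0$.
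\end{assum}

The inequality $\beta>\alpha$ holds in particular when $\mathcal R_0=\beta/\gamma>1$.

The second model has the simplified incidence $\theta=0$, but allows $n\geq1$ groups with distinct transmission rates $\beta_i>0$, and $\ell\geq0$ latent stages with rates $\sigma_j>0$:
\begin{equation}
\label{model2}
\left\{\begin{array}{llll}
\dot S_i & = & -\beta_iS_iI/N, & i=1,\dots,n\\[1mm]
\dot E_j & = & \phi_{j-1}-\phi_j, & j=1,\dots,\ell\\[1mm]
\dot I & = & \phi_\ell-\gamma I
\end{array}\right.
\qquad \phi_0=\sum_i\beta_iS_i\frac IN,\quad \phi_j=\sigma_jE_j\quad(j\geq1).
\end{equation}
The equations for $Q$ and $R$ are unchanged. The state at time $0$ is any non-negative vector of total size $N$ with $I>0$ and all $S_i>0$.

\section{The identification problem}

Let $y=\alpha I$ be the flow into quarantine, and let $C(t)$ be its integral from the initial time to $t$. A \emph{period} is a compact interval of positive length. Periods $J_1,J_2,\dots$ are always listed in chronological order and have disjoint interiors. The \emph{count} on a period $J$ is $\int_Jy$.

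\begin{defi}
The report at date $t$ is the pair $(C(t),Q(t))$. A sample of size $m$ consists either of the values of $y$ at $m$ distinct dates, or of its counts on $m$ periods.
\end{defi}

\begin{defi}
We denote by $m(\ell,n)$ the least $m$ with the following property. Take any two solutions of \eqref{model2} with $\ell$ latent stages and at most $n$ groups, with any parameters and initial states. If their flows agree on some sample of size $m$ taken in $[0,\infty)$, then they agree at all times. We set $m(\ell,n)=\infty$ if there is no such $m$.
\end{defi}

A dot denotes a derivative in time. A prime, or $D$, denotes a derivative in the variable $c=C(t)$. When two solutions are compared, the second one carries a tilde, and $\Delta x=x-\tilde x$.

We shall use two consequences of Rolle's theorem. If $u$ has $m$ zeros on an interval and $p$ is continuous, then $u'+pu$ has at least $m-1$ zeros. Consequently, a non-zero element of the kernel of $\prod_{j=1}^d(D+\lambda_j)$, with real $\lambda_j$, has at most $d-1$ real zeros, multiplicities included. We call such a kernel an \emph{exponential space} of dimension $d$.

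\section{Analysis of the first model}

\begin{theo}
\label{th1}
Consider model \eqref{model1} under Assumption~\ref{assum1}, and any three dates $t_1<t_2<t_3$ later than $\tau$.
\begin{enumerate}
\item The three reports determine $\tau$ and the functions $y$ and $Q$ on $[\tau,\infty)$.
\item If it is known that $R(\tau)=0$, or that $\eta=\rho$, they determine all the rates and the state at all times.
\item For $R(\tau)=0$, the map from $(\alpha,\beta,\rho,\eta,I(\tau),\tau)$ to the three reports is an analytic diffeomorphism onto an open subset of $\Rset^6$.
\item For no choice of dates do two reports identify the model, even when both $R(\tau)=0$ and $\eta=\rho$ are known.
\end{enumerate}
\end{theo}

The idea is to eliminate time and to count the intersections of two curves in the $(C,Q)$ plane. Since $C$ is increasing, we may regard
\[
q=Q,\qquad v=\frac{\alpha I}{\eta},\qquad A=N-\theta q,\qquad w=\frac{\beta S}{\eta A},\qquad P=\frac qv
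\]
as functions of $c=C(t)$. Set
\begin{equation}
\label{redpar}
v_0=\frac{\alpha I(\tau)}\eta,\qquad a=\frac{\beta(S(\tau)+I(\tau))}{\eta},\qquad \kappa=\frac\beta\alpha,\qquad \mu=\frac\gamma\eta .
\end{equation}
The quantity $S+I+\gamma C/\alpha$ is constant, so that
\begin{equation}
\label{reduced}
v'=w-\mu,\qquad q'=1-P,\qquad Aw=a-\kappa(v+\mu c),\qquad v(0)=v_0,\quad q(0)=0 .
\end{equation}
We call $(v_0,a,\kappa,\mu)$ \emph{admissible} if $v_0>0$, $\mu>0$, $\kappa>1$ and $a>\kappa v_0$. We follow the solution of \eqref{reduced} as long as $v$ and $A$ are positive.

\begin{lem}
\label{lem1}
Take two distinct admissible vectors, with solutions defined on $[0,c^*)$, and let $u=q-\tilde q$. Let $\delta_j$ be the last non-zero entry of
\[
(\delta_0,\delta_1,\delta_2,\delta_3)=(\Delta v_0,\ \Delta a,\ -\Delta\kappa,\ -\Delta\mu).
\]
Then $u$ has at most $j$ zeros in $(0,c^*)$, multiplicities included. If it has exactly $j$, it has the sign of $\delta_j$ after its last zero in $[0,c^*)$. The same holds when $u$ is the derivative of $q$ in a non-zero direction $(\Delta v_0,\Delta a,\Delta\kappa,\Delta\mu)$.
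\end{lem}

\begin{proof}
We begin with two monotonicity properties of a single solution. One has $q>0$ for $c>0$. Also $(Aw)'=-\kappa w$, whence $w>0$ and
\[
Aw'=-w(\kappa-\theta+\theta P)<0 .
\]
The function $\psi=vP'=1-P(1+w-\mu)$ satisfies $\psi(0)=1$ and
\[
\psi'+\frac{1+w-\mu}{v}\,\psi=-Pw'\geq0 .
\]
Therefore $P'>0$.

Let $F=a-\kappa(\tilde v+\mu c)-\tilde A(\tilde v'+\mu)$ be the residual of the second solution in the equation of the first one. With $z=v-\tilde v$, subtraction gives
\begin{equation}
\label{coop}
vu'=-u+\tilde Pz,\qquad \tilde Az'=\theta wu-\kappa z+F .
\end{equation}
From $\tilde v'+\mu=\tilde w+\Delta\mu$, $(\tilde A\tilde w)'=-\tilde\kappa\tilde w$ and $\tilde A'=-\theta(1-\tilde P)$ one obtains
\begin{equation}
\label{Fprime}
\frac{F'}{\tilde w}=-\Delta\kappa-\Delta\mu\,\frac{\kappa-\theta+\theta\tilde P}{\tilde w}.
\end{equation}
The last fraction has a positive derivative, by the monotonicity properties. If $\Delta\kappa=\Delta\mu=0$, then $F=\Delta a$.

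Let $(u_h,z_h)$ be the solution of \eqref{coop} with $F$ replaced by $0$ and with initial value $(1,0)$. The off-diagonal coefficients are non-negative, so $z_h\geq0$ and $u_h>0$. The function $\omega=u_hz-z_hu$ satisfies
\[
\Big(\frac u{u_h}\Big)'=\frac{\tilde P}{vu_h^2}\,\omega,\qquad
\omega'+\Big(\frac1v+\frac\kappa{\tilde A}\Big)\omega=\frac{u_h}{\tilde A}F,\qquad \omega(0)=\Delta v_0 .
\]
Consider the five functions
\[
\varphi_0=\frac u{u_h},\qquad \varphi_1=\omega\exp\int_0^c\Big(\frac1v+\frac\kappa{\tilde A}\Big),\qquad \varphi_2=F,\qquad \varphi_3=\frac{F'}{\tilde w},\qquad \varphi_4=-\Delta\mu .
\]
On $(0,c^*)$, each $\varphi_i'$ with $i\leq3$ is the product of $\varphi_{i+1}$ by a positive function. Moreover $\varphi_{j+1}$ is the constant $\delta_j$, and $\varphi_0(0)=0$. By Rolle's theorem, $\varphi_0$ has at most $j$ further zeros. In case of equality, Rolle's theorem accounts for all the zeros of $\varphi_1,\dots,\varphi_j$, so that $\varphi_{i+1}$ has none beyond the last zero of $\varphi_i$. The functions $\varphi_j,\dots,\varphi_0$ therefore all end with the sign of $\delta_j$.

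For a directional derivative, divide \eqref{coop} and \eqref{Fprime} by the size of the increment and let it tend to $0$. The same identities hold without tildes, and the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Let $(c_i,Q_i)$ be the reports, with $0<c_1<c_2<c_3$. Since $dc=\eta v\,dt$ and $1/v=(1-q')/q$, one has
\begin{equation}
\label{duration}
\eta(t_{i+1}-t_i)=T_i:=\int_{c_i}^{c_{i+1}}\frac{dc}{v}=\int_{c_i}^{c_{i+1}}\frac{dc}q-\log\frac{Q_{i+1}}{Q_i},\qquad i=1,2 .
\end{equation}
If two solutions give the same reports, then $u=q-\tilde q$ vanishes at $c_1,c_2,c_3$, and
\begin{equation}
\label{twoint}
\int_{c_i}^{c_{i+1}}\frac{u}{q\tilde q}\,dc=-\Delta\eta\,(t_{i+1}-t_i),\qquad i=1,2 .
\end{equation}
Suppose that the vectors \eqref{redpar} differ. By Lemma~\ref{lem1}, the $c_i$ are the only positive zeros of $u$, and they are simple. The two integrals in \eqref{twoint} are then non-zero and of opposite signs, which the right-hand side forbids. Thus the vectors \eqref{redpar} are equal. Then \eqref{duration} gives $\eta$, and $\tau=t_1-\int_0^{c_1}dc/(\eta v)$. The equation $\dot C=\eta v(C)$ now gives the outputs, which proves 1.

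If $R(\tau)=0$, one has $\beta=a\eta/N$, $\alpha=\beta/\kappa$ and $\rho=\mu\eta-\alpha$. If $\eta=\rho$, one has $\alpha=(\mu-1)\eta$ and $\beta=\kappa\alpha$. In both cases $v_0$ and $a$ give the initial state, which proves 2.

For 3, these formulas show that the vector \eqref{redpar}, $\eta$ and $\tau$ are coordinates. Consider a direction in which the derivative of the reports vanishes. The derivative $u$ of $q$ vanishes at the $c_i$ and satisfies \eqref{twoint} with $\tilde q=q$. The preceding argument shows that the direction is zero. The map is thus an injective analytic local diffeomorphism.

In case 4, five unknowns remain, and they range over an open set. By invariance of domain, no continuous map from this set to $\Rset^4$ is injective.
\end{proof}

Lemma~\ref{lem1} also shows that four reports determine the vector \eqref{redpar} even if their dates are unknown. When $R(\tau)=0$, they give in particular $\mathcal R_0=a/(N\mu)$ and the fraction $\alpha/\gamma=a/(N\kappa\mu)$ of infections that are detected.

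\section{Analysis of the simplified model}

\begin{theo}
\label{th2}
For model \eqref{model2} and every $n\geq1$, one has
\[
m(0,n)=2n+2,\qquad m(1,n)<\infty,\qquad m(\ell,n)=\infty\quad\text{for }\ell\geq2 .
\]
\end{theo}

The three cases are proved in Propositions~\ref{prop0}, \ref{prop1} and \ref{prop2}.

\subsection{No latent stage}
\label{sec:zero}

\begin{prop}
\label{prop0}
Let $y\neq\tilde y$ come from two solutions of \eqref{model2} with $\ell=0$ and $\gamma\leq\tilde\gamma$. If the second solution has $n$ groups, then $y-\tilde y$ has at most $2n+1$ distinct zeros, whatever the number of groups of the first one. Moreover $m(0,n)=2n+2$.
\end{prop}

Counts on adjacent periods are easy to treat, because the two epidemics then share the values of their clocks $C$. This is lost for other samples. We shall show that every sample gives local identifiability, and then move the periods until they are adjacent.

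Fix a number $\bar\gamma$. In this subsection, a \emph{flow} is a solution $y$ of
\begin{equation}
\label{flow}
\dot C=y,\qquad \dot y=y\,(H(C)-\bar\gamma),\qquad H(c)=w_0+\sum_{i=1}^nw_ie^{-b_ic},\qquad C(0)=0,\quad y(0)>0,
\end{equation}
with $n\geq0$, $w_0\geq0$, $w_1,\dots,w_n>0$ and $0<b_1<\dots<b_n$. Model \eqref{model2} with $\ell=0$ and $\gamma\leq\bar\gamma$ has this form, with
\begin{equation}
\label{dict}
w_0=\bar\gamma-\gamma,\qquad w_i=\frac{\beta_iS_i(0)}N,\qquad b_i=\frac{\beta_i}{\alpha N}.
\end{equation}
One has $y=f(C)$, where $f(c)=y(0)+\int_0^c(H-\bar\gamma)$ is concave. A flow is therefore defined, positive and analytic on $\Rset$, and $\log(e^{\bar\gamma t}y)$ is non-decreasing and concave. It determines $H$ on an interval, hence all the $w_i$ and $b_i$.

The \emph{index} $\ind y$ is the number of positive parameters: $2n+1$ if $w_0=0$, and $2n+2$ otherwise. These parameters make the set $\M_k$ of flows of index $k$ a manifold of dimension $k$. Translations of time are diffeomorphisms of $\M_k$, so the origin of time may be chosen freely.

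We first recall some facts on Bernstein bases; see \cite{AKR}. Let $W$ be an exponential space of dimension $d$, and let $x_0<x_1$. For $0\leq j<d$, let $B_j\in W$ have a zero of order $j$ at $x_0$ and of order $d-1-j$ at $x_1$, with $B_j^{(j)}(x_0)=1$. These functions are positive on $(x_0,x_1)$ and form a basis. We write $\varphi=\sum_j[\varphi]_jB_j$. Then $\varphi$ vanishes to order at least $p$ at $x_0$ (resp.\ $x_1$) if and only if its first (resp.\ last) $p$ coefficients vanish.

\begin{lem}
\label{lemB}
Suppose that $e(c)=\exp(-\lambda c)$ belongs to $W$. Then all the $[e]_j$ are positive. For $\varphi\in W$, the ratios $r_j=[\varphi]_j/[e]_j$ satisfy
\[
r_0=\frac{\varphi(x_0)}{e(x_0)},\qquad r_{d-1}=\frac{\varphi(x_1)}{e(x_1)},\qquad r_j-r_{j-1}=\frac{[(D+\lambda)\varphi]_{j-1}}{[e]_j},
\]
where the last numerator is a coefficient in the space $(D+\lambda)W$. If also $ce\in W$, then $(c-x_0)e$ and $(x_1-c)e$ have non-negative coefficients.
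\end{lem}

\begin{proof}
Let $(\hat B_j)$ be the basis of $(D+\lambda)W$, which has dimension $d-1$. For $j\geq1$, the function $G_j=\sum_{i\geq j}[e]_iB_i$ vanishes to order at least $j$ at $x_0$, and $e-G_j$ to order at least $d-j$ at $x_1$. Hence $(D+\lambda)G_j=[e]_j\hat B_{j-1}$. As $G_j/e$ goes from $0$ to $1$ on $[x_0,x_1]$, we get $[e]_j>0$. Also $[e]_0=e(x_0)$.

The values of $r_0$ and $r_{d-1}$ are read at the end points. The differences are obtained by applying $D+\lambda$ to $\varphi=r_0e+\sum_{j\geq1}(r_j-r_{j-1})G_j$. Finally, if $ce\in W$, then $e$ has positive coefficients in $(D+\lambda)W$. The ratios thus increase from $0$ for $(c-x_0)e$, and decrease to $0$ for $(x_1-c)e$.
\end{proof}

\begin{lem}
\label{lemT}
The derivative $\delta y$ of $y\in\M_k$ in a non-zero tangent direction has at most $k-1$ distinct real zeros. Consequently, every sample of size $m\leq k$ defines a submersion $\M_k\to\Rset^m$.
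\end{lem}

\begin{proof}
The derivative $u=\delta f$ belongs to the exponential space $V$ of dimension $k$ spanned by $1$, the $e^{-b_ic}$, the $ce^{-b_ic}$, and also $c$ if $w_0>0$. It is not zero, because $u(0)=\delta y(0)$ and $u'=\delta H$. With $\zeta=\delta y/y$, one has
\[
\delta y=f'(C)\,\delta C+u(C),\qquad \dot\zeta=u'(C)+f''(C)\,\delta C .
\]
Note that $\zeta\not\equiv0$, since otherwise $\delta C\equiv0$ and $u\equiv0$. If $k=1$ or $k=2$, then $\zeta$ is respectively constant or affine, and we are done.

Let $k\geq3$, so that $M=-f''=\sum_{i\geq1}w_ib_ie^{-b_ic}$ is positive. On the open interval $\Omega=C(\Rset)$ one has $f>0$ and $(\delta C/y)'=u/f^2$. Hence
\begin{equation}
\label{L}
\Big(\frac{\dot\zeta}{fM}\Big)'=Lu:=\Big(\frac{u'}{fM}\Big)'-\frac u{f^2}.
\end{equation}
If $Lu\equiv0$, then $\zeta$ is constant or strictly monotone. Otherwise, by Rolle's theorem, it suffices to show that $Lu$ has at most $k-3$ zeros in $\Omega$.

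The kernel $U$ of $L$ is spanned by $f'$ and $f-cf'$, and is contained in $V$. For $x_0<x_1$ in $\Omega$, another basis of $U$ is $u_i=f-(c-x_i)f'$, $i=0,1$. It satisfies
\[
u_i(x_i)=f(x_i)>0,\qquad u_0'=(c-x_0)M,\qquad u_1'=-(x_1-c)M .
\]
Apply Lemma~\ref{lemB} in $DV$ with $\lambda=b_i$, and then in $V$ with $\lambda=0$. The numbers $[u_0]_j/[1]_j$ are positive and non-decreasing in $j$, and the numbers $[u_1]_j/[1]_j$ are positive and non-increasing. Their difference increases strictly, because $(u_0-u_1)'=(x_1-x_0)M$. So $[u_0]_j/[u_1]_j$ increases strictly, and
\begin{equation}
\label{twocoef}
\text{no non-zero element of $U$ has two consecutive coefficients equal to zero.}
\end{equation}

Fix $x_0$. For $1\leq j\leq k-2$, let $V_j$ be the $j$-dimensional space of elements of $V$ that vanish to order at least $k-j$ at $x_0$. Then $V=U\oplus V_{k-2}$. Suppose that $\chi\in V_j$ and that $L\chi$ vanishes to order at least $j$ at a point $x_1>x_0$ of $\Omega$. Choose $\varphi\in U$ such that $\chi+\varphi$ and its derivative vanish at $x_1$. Since $L(\chi+\varphi)=L\chi$, this zero has order at least $j+2$. Therefore
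\[
[\chi+\varphi]_i=0\quad(i\geq k-j-2),\qquad [\chi]_i=0\quad(i\leq k-j-1).
\]
By \eqref{twocoef} we get $\varphi=0$, and then $\chi=0$.

Take $\chi_1,\dots,\chi_{k-2}$ such that $\chi_1,\dots,\chi_j$ is a basis of $V_j$ for each $j$. We have shown that the Wronskian of $L\chi_1,\dots,L\chi_j$ does not vanish on $\Omega\cap(x_0,\infty)$. By P\'olya's theorem \cite{Polya}, when the $d$ successive Wronskians of $d$ functions do not vanish on an interval, a non-trivial combination of these functions has at most $d-1$ zeros there. As $x_0$ is arbitrary, $Lu$ has at most $k-3$ zeros in $\Omega$.

Finally, if a sample of size $k$ of $\delta y$ vanishes, then $\delta y$ has $k$ distinct zeros. Such a sample is therefore a local diffeomorphism, and any smaller sample can be completed to size $k$.
\end{proof}

The next lemma describes how a sequence can leave $\M_k$.

\begin{lem}
\label{lemC}
Let $y_\nu\in\M_k$, and let periods $J_1^\nu,J_2^\nu$ converge to periods $J_1,J_2$. Suppose that the counts of $y_\nu$ on $J_1^\nu$ are bounded away from $0$, and that those on $J_2^\nu$ are bounded. Then there are a flow $z$ and $s\in[-\infty,\max J_1)$ such that a subsequence is locally bounded and converges to $z$ on $(s,\infty)$ and to $0$ on $(-\infty,s)$. One has $\ind z\leq k$, with equality only if the subsequence converges in $\M_k$. If $s>-\infty$, then $\ind z\leq k-2$.
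\end{lem}

\begin{proof}
Put the origin of time at the middle of $J_2$. The functions $e^{\bar\gamma t}y_\nu$ are non-decreasing, so they are uniformly bounded on $(-\infty,0]$. By Helly's theorem we may assume that they converge there. Let $s$ be the infimum of the set where the limit is positive. The bound on the first count gives $s<\max J_1$.

The derivative $H_\nu(C_\nu(t))$ of the concave function $\log(e^{\bar\gamma t}y_\nu)$ is at most the slope of any chord on the left of $t$. It is thus bounded in $\nu$ for each $t\in(s,0]$. In particular the weights $w_i$, whose sum is $H_\nu(0)$, are bounded, and the $y_\nu$ are locally bounded on $\Rset$. We may assume that the weights converge, and that the exponents $b_i$ converge in $[0,\infty]$. Let $z$ be the flow obtained by deleting the terms whose exponent tends to infinity and passing to the limit in the other parameters.

For $s<t'<\min(t,0)$, a deleted term evaluated at $C_\nu(t)$ is at most
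\[
H_\nu(C_\nu(t'))\exp\Big(-b_i\int_{t'}^ty_\nu\Big).
\]
It tends to $0$ locally uniformly in $t\in(s,\infty)$. By continuous dependence in \eqref{flow}, $y_\nu\to z$ on $(s,\infty)$. If no term is deleted, the convergence holds on $\Rset$, and $s=-\infty$. Deleting a term lowers the index by $2$. The index also drops when a weight or an exponent tends to $0$, or when two exponents merge. In the remaining case the sequence converges in $\M_k$.
\end{proof}

\begin{lem}
\label{lemA}
Let $g\in\M_k$ and let $y$ be any flow. There are no dates $s_0<\dots<s_k$ such that $(-1)^i(y-g)(s_i)>0$ for all $i$.
\end{lem}

\begin{proof}
We argue by induction on $k$. For $k=1$, the ratio $y/g$ is non-decreasing, which gives the result. The statement for an index $j$ has the following consequence.
\begin{quote}
$(*_j)$ If $z\in\M_j$ and a flow $y\neq z$ have the same counts on $j$ periods, then $(-1)^j\int_J(z-y)>0$ on every later period $J$. In particular they cannot have the same counts on $j+1$ periods.
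\end{quote}
Indeed, the analytic function $y-z$ changes sign inside each of the $j$ periods. This gives $j+1$ alternating signs, the first of which must be negative, and no further change of sign is possible. Let now $k\geq2$, and assume $(*_j)$ for all $j<k$.

\smallskip
\emph{Step 1: no $z\in\M_k$ other than $g$ has the same counts as $g$ on $k$ periods.} Described by their end points, the families of $k$ periods form a convex set. Let $\mathcal E$ be the subset for which such a $z$ exists. It is relatively open, by Lemma~\ref{lemT} and the implicit function theorem.

To see that it is closed, take a convergent sequence of families in $\mathcal E$, and apply Lemma~\ref{lemC} to the corresponding flows $z_\nu$. If $s>-\infty$, the limit $z$ has index at most $k-2$ and shares $k-1$ counts with $g$, against $(*_{\ind z})$. So $s=-\infty$, and $z$ shares all $k$ counts with $g$. For the same reason $\ind z=k$, and thus $z_\nu\to z$ in $\M_k$. The local uniqueness in the implicit function theorem at $g$ gives $z\neq g$.

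It remains to find one family outside $\mathcal E$. Take adjacent periods $[t_{i-1},t_i]$ with $t_0=0$, and write $z=f(C)$, $g=\tilde f(\tilde C)$. Equal counts mean that $C(t_i)=\tilde C(t_i)=:c_i$, so that
\begin{equation}
\label{clock}
\int_{c_{i-1}}^{c_i}\frac{dc}{f}=t_i-t_{i-1}=\int_{c_{i-1}}^{c_i}\frac{dc}{\tilde f}.
\end{equation}
Hence $f-\tilde f$ has $k$ zeros, and $H-\tilde H$ has $k-1$ zeros. The latter function involves at most $k-1$ exponentials, the constant included. So it vanishes identically, and $z=g$. By connectedness, $\mathcal E$ is empty.

\smallskip
\emph{Step 2.} Suppose that dates $s_i$ as in the statement exist. A primitive of $y-g$ is not monotone on $(s_{i-1},s_i)$, so this interval contains a period $J_i$ on which $y$ and $g$ have the same count. Let $J$ be a short period starting at $s_k$, and set $\Lambda(z)=(-1)^k\int_Jz$. Then $\Lambda(y)>\Lambda(g)$. By Lemma~\ref{lemC}, $\Lambda$ attains its maximum over the flows $z$ such that
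\[
\ind z\leq\ind y,\qquad \int_{J_1}z\geq\int_{J_1}g,\qquad \int_{J_i}z=\int_{J_i}g\quad(i=2,\dots,k).
\]
Indeed, the count of the limit flow on $J_1$ is at least the limit of the counts, and the other counts converge. A maximizer $z$ satisfies $\Lambda(z)>\Lambda(g)$, so $z\neq g$.

Suppose first that the constraint on $J_1$ is an equality. Then $\ind z\leq k$, since otherwise Lemma~\ref{lemT} would allow us to increase $\Lambda$ while keeping the $k$ counts fixed. This contradicts Step 1 or $(*_{\ind z})$.

Suppose next that the inequality is strict. The same argument, with the periods $J_2,\dots,J_k,J$, gives $\ind z\leq k-1$. As $z$ and $g$ share $k-1$ counts, $(*_{\ind z})$ forces $\ind z=k-1$. Then $(*_{k-1})$ gives $\Lambda(z)<\Lambda(g)$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop0}]
Take $\bar\gamma=\tilde\gamma$. Then $y$ is a flow, and $\tilde y\in\M_k$ with $k=2n+1$. Suppose that $y-\tilde y$ vanishes at $t_0<\dots<t_k$, and choose $t^*\in(t_0,t_1)$ where it does not. In the list of the $t_i$, replace $t_0$ by $t^*$ if $y(t^*)>\tilde y(t^*)$, and replace $t_1$ by $t^*$ otherwise. By Lemma~\ref{lemT}, an arbitrarily small change of $\tilde y$ in $\M_k$ gives any prescribed signs to $y-\tilde y$ at the $k$ other dates. This contradicts Lemma~\ref{lemA}.

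Any two solutions can be labelled so that $\gamma\leq\tilde\gamma$, and equal samples of size $m$ give $m$ distinct zeros. Thus $m(0,n)\leq2n+2$. Conversely, for $\bar\gamma>\gamma$, formulas \eqref{dict} show that the solutions with $n$ groups fill a subset of $\M_{2n+2}$ with non-empty interior. By invariance of domain, no sample of size $2n+1$ is injective on it.
\end{proof}

The flow determines $\gamma$, the $\beta_i/\alpha$, the $\alpha S_i$ and $\alpha I$. Two readings of $Q$ then determine $\eta$, because the right-hand side of
\[
Q(t_2)=e^{-\eta(t_2-t_1)}Q(t_1)+\int_{t_1}^{t_2}e^{-\eta(t_2-t)}y(t)\,dt
\]
is decreasing in $\eta$. When $\eta=\rho$, this gives $\alpha$, and with it all the parameters and the state.

\subsection{One latent stage}

\begin{prop}
\label{prop1}
One has $m(1,n)<\infty$. For counts on adjacent periods of any lengths, $2n^2+5n+4$ counts determine the flow among solutions with $\ell=1$ and at most $n$ groups. In particular eleven such counts suffice for the SEIR model.
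\end{prop}

\begin{proof}
Write again $y=f(C)$. Integration of \eqref{model2} gives
\begin{equation}
\label{abel}
ff'+pf=F(c):=K_0-\sigma_1\gamma c-\sum_iK_ie^{-b_ic},\qquad p=\sigma_1+\gamma,
\end{equation}
where $K_0$ is a constant, $K_i=\sigma_1\alpha S_i(0)>0$ and $b_i=\beta_i/(\alpha N)$.

Suppose that two solutions share $m=2n^2+5n+4$ counts on adjacent periods, and put the origin of time at the start of the first period. By \eqref{clock}, the function $X=(f^2-\tilde f^2)/2$ has $m$ zeros. Hence
\begin{equation}
\label{X}
X'+\frac{2p}{f+\tilde f}X=F-\tilde F-\Delta p\,\tilde f
\end{equation}
has $m-1$ zeros. Assume that $\Delta p\neq0$, and write
\[
\varphi=\frac{F-\tilde F}{\Delta p}=a_0+a_1c+\sum_jx_je^{-\lambda_jc},
\]
where the $\lambda_j$ are the distinct exponents of the two solutions, at most $2n$ in number. Then $\tilde f-\varphi$ has $m-1$ zeros, so that
\[
\tilde f(\tilde f-\varphi)'+(\varphi'+\tilde p)(\tilde f-\varphi)=\tilde F-\varphi\varphi'-\tilde p\varphi
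\]
has $m-2$ zeros. The right-hand side is a combination of $1$, $c$, $e^{-\lambda_jc}$, $ce^{-\lambda_jc}$ and $e^{-(\lambda_i+\lambda_j)c}$. It lies in an exponential space of dimension at most $2+4n+n(2n+1)=m-2$, so it vanishes identically. The coefficient of $c$ gives $a_1^2+\tilde pa_1+\tilde\sigma_1\tilde\gamma=0$, whence $a_1\neq0$. The coefficient of $ce^{-\lambda_jc}$ then gives $x_j=0$. It follows that $\tilde F$ is affine, which is false.

Thus $\Delta p=0$, and $F-\tilde F$ has $m-1\geq2n+2$ zeros. So $F=\tilde F$, and \eqref{X} gives $X\equiv0$.

For arbitrary samples we use Khovanskii's theorem \cite{Khov}. Let $\psi_1,\dots,\psi_r$ be analytic on $\Rset^2$, each first partial derivative of $\psi_j$ being a polynomial of degree at most $d$ in $\psi_1,\dots,\psi_j$. The theorem states that two polynomial equations of degree at most $d$ in the $\psi_j$ have a number of non-degenerate solutions bounded in terms of $r$ and $d$ only.

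Let $y\neq\tilde y$. Enclose finitely many zeros of $y-\tilde y$ in the interior of an interval $[t_-,t_+]$, extending the solutions slightly before $0$ if needed. For $s\in\Rset$, set
\[
x=\frac1{1+e^{-s}},\qquad c=C(t_-)+\big(C(t_+)-C(t_-)\big)x,\qquad h=\frac1{f(c)},\qquad T=C^{-1}(c).
\]
One has $dx/ds=x(1-x)$, $dh/dc=ph^2-Fh^3$ and $dT/dc=h$. The functions $x$, $e^{-b_ic}$, $h$, $T$ of $s$, followed by their analogues in a second variable $\tilde s$, therefore satisfy the hypothesis with $r\leq2n+6$ and $d=6$.

The solutions of $T=\tilde T$, $h=\lambda\tilde h$ correspond to the dates in $(t_-,t_+)$ where $\tilde y/y=\lambda$. They are non-degenerate when $\lambda$ is a regular value, which by analyticity is the case for all $\lambda\neq1$ close to $1$. Their number is then at most some $K(n)$. For small $\epsilon>0$, each of our zeros has near it a solution for $\lambda=1+\epsilon$ or for $\lambda=1-\epsilon$. Hence $m(1,n)\leq2K(n)+1$.
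\end{proof}

\subsection{Two or more latent stages}

\begin{prop}
\label{prop2}
Let $\ell\geq2$ and $m\geq1$, and let $\mathcal R_0$, $\tilde{\mathcal R}_0$ be any two distinct numbers larger than $1$. There are two solutions of \eqref{model2} with one group, with these reproduction numbers and with distinct flows, that have the same counts on some $m$ adjacent periods and the same flow at some $m$ dates. They have the same $N$ and $\rho$, and both start at time $0$ with only $S$ and $I$ non-zero.
\end{prop}

\begin{proof}
Let $d=\ell+1$, $\omega=e^{2\pi \mathrm i/d}$ and $r>0$. Take
\[
\gamma=\frac r{\mathcal R_0^{1/d}-1},\qquad \sigma_j=\gamma,\qquad \beta=\mathcal R_0\gamma,\qquad x=\gamma+r,
\]
and define the second set of parameters in the same way, with the same $r$. We may assume $x<\tilde x$. Choose $0<\rho<\gamma$, which fixes $\alpha$ and $\tilde\alpha$, and start with $\alpha I(0)=\tilde\alpha\tilde I(0)=\epsilon$.

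As $\epsilon\to0$, the function $e^{\gamma t}y/\epsilon$ converges locally uniformly to its counterpart in the linearized model. This is the solution of $\xi^{(d)}=x^d\xi$ with initial data $(1,0,\dots,0)$, namely $\xi=\frac1d\sum_{k=0}^{d-1}e^{x\omega^kt}$. Hence
\[
\frac{y-\tilde y}\epsilon\ \longrightarrow\ \dot G,\qquad G(t)=\frac1d\sum_{k=1}^{d-1}\Big(\frac{e^{\lambda_kt}}{\lambda_k}-\frac{e^{\tilde\lambda_kt}}{\tilde\lambda_k}\Big),\qquad \lambda_k=r-x(1-\omega^k),
\]
the terms $k=0$ having cancelled. Each remaining exponent is non-real or negative. The largest real part is attained only by $\lambda_1$ and $\lambda_{d-1}$, which are conjugate and non-real because $d\geq3$. So $G$ changes sign infinitely often on $(0,\infty)$.

For small $\epsilon$, the function $C-\tilde C$ is therefore non-constant and takes the value $-\epsilon G(0)$ at $m+1$ positive dates. These dates bound $m$ adjacent periods with equal counts, and each period contains a zero of $y-\tilde y$ in its interior.
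\end{proof}

In this example all the observations are made while an arbitrarily small fraction of the population has been infected. The dates depend on the two epidemics, in agreement with \cite{Sontag}.

\section{Parameter estimation}

The observer of \cite{Hamelin} rests on the approximation $S\approx N$ and on the hypothesis $\alpha\leq\rho$. The inversion in Theorem~\ref{th1} needs neither, and reduces to four nested monotone equations in one variable.

\begin{prop}
\label{prop3}
Let $(c_i,Q_i)$ be three reports of model \eqref{model1} under Assumption~\ref{assum1}. Among the admissible vectors whose solution is defined on $[0,c_3]$, the following holds.
\begin{enumerate}
\item For fixed $(a,\kappa,\mu)$, $q(c_1)$ is strictly increasing in $v_0$.
\item For fixed $(\kappa,\mu)$ and under the constraint $q(c_1)=Q_1$, $q(c_2)$ is strictly increasing in $a$.
\item For fixed $\mu$ and under the constraints $q(c_i)=Q_i$, $i=1,2$, $q(c_3)$ is strictly decreasing in $\kappa$.
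\item Under the constraints $q(c_i)=Q_i$, $i=1,2,3$, the ratio $T_1/T_2$ of the integrals in \eqref{duration} is strictly increasing in $\mu$. It equals $(t_2-t_1)/(t_3-t_2)$ only at the true vector.
\end{enumerate}
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem1} with $j=0,1,2,3$ in turn. The constraints supply $j$ zeros of $u$, which gives the first three statements. In the last case, with $\mu>\tilde\mu$, the zeros are simple and $u<0$ after $c_3$. Thus $u>0$ on $(c_2,c_3)$ and $u<0$ on $(c_1,c_2)$, so that $T_1>\tilde T_1$ and $T_2<\tilde T_2$.
\end{proof}

Any trial value of $\mu$ for which the three inner equations can be solved thus reveals on which side the true value lies. The rates follow from the formulas in the proof of Theorem~\ref{th1}.

The inversion is also stable. Let $R(\tau)=0$, fix the dates, and restrict the six unknowns to a compact subset of their domain. By Theorem~\ref{th1}, the inverse map is Lipschitz on the image of this set, with some constant $\mathcal L$. If the reports carry errors at most $\delta$, then every vector of this set that fits them within $\delta$ lies within $2\mathcal L\delta$ of the truth. We do not estimate $\mathcal L$, which must be expected to be large early in an outbreak \cite{Baek,Melikechi}.

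Finally, Proposition~\ref{prop0} gives the direction of the error made by using too few groups. Let $\ell=0$, and suppose that a model with $n$ groups reproduces a sample of size $2n+2$ from an epidemic with more groups. Then its value of $\gamma$ is strictly smaller than the true one, whatever the dates. With $\rho$ known, it underestimates $\alpha$, and so overestimates the number $y/\alpha$ of infected individuals at large.

\section{Numerical illustration}

The size of this last error can be computed by hand when the four observations are the value of $y$ and its first three derivatives at time $0$. These amount to $y(0)$, $f'(0)$, $f''(0)$ and $f'''(0)$. By \eqref{flow} and \eqref{dict}, the model with one group that matches them has
\[
\hat\gamma=\gamma-\Big(m_1-\frac{m_2^2}{m_3}\Big),\qquad m_j=\sum_i\beta_i^j\,\frac{S_i(0)}N .
\]
Take the values $\alpha=0.07$, $\rho=0.1$ and the mean transmission rate $0.4$ used in \cite{Hamelin}, but split an almost entirely susceptible population into two halves with $\beta_1=0.2$ and $\beta_2=0.6$. Then $(m_1,m_2,m_3)\approx(0.4,\,0.2,\,0.112)$ and $\hat\alpha\approx0.027$. The infected population is overestimated by a factor of about $2.6$. By Theorem~\ref{th2}, any six exact counts recover the true value within the model with two groups, $\rho$ being known.

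\section{Conclusion}

Under Assumption~\ref{assum1}, three exact reports at any dates contain all the information that continuous observation gives on the SIQR model. For the flow alone and mass-action incidence, a finite number of observations has this property exactly when there is at most one latent stage. We have found the least number only without latency, and the value of $m(1,n)$ remains open. So does the case of quarantine-adjusted incidence with several groups or with latent stages.

\end{document}
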